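# A Short Proof of the Index Theorem for Endogenous Consideration Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Fershtman and Pavan (2025), a decision-maker who discounts geometrically divides her time between independent alternatives and a search that adds finitely many new ones. Their main theorem says that an index policy is optimal, that this policy attains the index of search, and that its payoff is an integral of discounted hitting times. I give a short proof of all three statements. It solves one recursion by monotone iteration and then applies the identity $1-ab=(1-a)+a(1-b)$. No result from optimal stopping or bandit theory is used. The state space is any measurable space. Payoffs may be unbounded, provided that expected payoffs are well defined, values are finite, and a transversality condition holds. An example shows that the last condition cannot be dropped.

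*Keywords:* Gittins index, branching bandits, search, experimentation, consideration sets.

## 1 Introduction

Proofs of the index theorem of Gittins and Jones (1974) often start from a single arm. One solves a stopping problem for that arm, reads off its index, and shows that the solutions for different arms fit together. This route is less direct when the decision-maker (DM) can search for new arms. The index of search is defined by a problem in which she chooses when to stop, which discoveries to explore, and when to search again. That problem is as hard as the original one.

This paper proves Theorem 1 of Fershtman and Pavan (2025, henceforth FP) without solving that problem first. The setting is theirs: discounting is geometric, options evolve independently and only when used, and the consideration set (CS) is finite at each date. I assume that expected payoffs are well defined, that values are finite, and that the usual transversality condition holds. All three are automatic when payoffs are bounded.

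The proof attaches to each option a function with values in $[0,1]$. These functions solve a recursion that involves no policies or stopping times. The recursion is monotone, so iterating it from the constant $1$ produces a solution. Two lines of algebra then show that an integral formed from these functions bounds what any rule can earn, and that a priority rule attains the bound. Applied to a single option, this identifies the priorities with the indexes and gives the recursive formula for the search index. Applied to all options together, it gives the optimality of the index policy and its payoff.

**Outline.** Section 2 sets out the model, and Section 3 states the results. Section 4 compares the proof with earlier ones and gives the example on transversality. Section 5 concludes. The Appendix contains the complete proofs.

### 1.1 Related literature

The theorem is FP's. Their model is a branching bandit, for which index theorems have a long history. Whittle (1981) and Varaiya, Walrand and Buyukkoc (1985) treat arriving arms. Weiss (1988), Tsitsiklis (1994) and Bertsimas and Niño-Mora (1996) treat branching with finitely many types. Weber (1992) gives the prevailing-charge proof of the index theorem and also discusses branching.

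The closest work is that of Whittle (1980, 1981) and Keller and Oldale (2003). The function $W$ in the Appendix is Whittle's product formula, and checking it against one-period deviations is his method. FP follow that method too. The recursion (6) is Keller and Oldale's recursion for retirement values (see the restatement in Choo et al., 2025), written for the slopes of those values.

A second source is the literature on Pandora's boxes. The function $g_x$ below plays the role of the distribution function of the capped value of Kleinberg, Waggoner and Weyl (2016). Bowers and Waggoner (2024) and Zhang (2026) define indexes and capped values together, working backward from a last stage of inspection. For unbranched boxes with finitely many stages, Vu et al. (2026) use an undiscounted counterpart of Lemma 2.

I claim none of these ingredients as new. The contribution is to use the monotonicity of the recursion, in its slope form, to solve it with no last stage and before any optimization. All three parts of the theorem then follow from one lemma.

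## 2 Model

Time is $t=0,1,2,\dots$, and the discount factor is $\delta\in(0,1)$. In each period the DM uses one *option*, which is either search or an alternative in her finite CS. She receives a payoff $U_t$.

**Alternatives and search.** An alternative's state $\omega^P$ records its category and everything the DM has observed about it. Exploring it yields a payoff and updates this record. One alternative, the outside option, always pays zero. The state $\omega^S$ of search records the costs and findings of earlier searches. Searching has a cost, updates $\omega^S$, and adds finitely many alternatives to the CS. Let $\Omega$ be the measurable space of states of both kinds. I refer to an option by its state $x\in\Omega$.

The proof needs only the following feature of FP's model. Using $x$ yields a payoff with finite mean $r(x)$ and replaces $x$ by a finite random list $N$ of *successors*. All other options stay as they are. Given the entire past, the mean payoff and the law of $N$ depend only on $x$, and do so measurably. Write $\mathbb E_x$ for expectation under this law. For an alternative, $N$ consists of its updated state. For search, $N$ consists of the updated search state and the alternatives found.

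**States and menus.** The *state of the problem*, $\mathcal S_t$, lists all options available in period $t$, including search and the outside option. A *menu* $S$ is any sublist of a state of the problem. The symbol $+$ joins lists.

**Objective.** A policy $\chi$ is a measurable rule for choosing options. It may be randomized and may depend on the history. Its per-period payoff and the value of the problem are

$$\mathcal V^\chi(\mathcal S_0)=(1-\delta)\sum_{t\ge0}\delta^t\,\mathbb E^\chi[U_t\mid\mathcal S_0],\qquad \mathcal V^*(\mathcal S_0)=\sup_\chi\mathcal V^\chi(\mathcal S_0).$$

**Assumption 1.** *For every initial state and every policy $\chi$:*

*(a) each $U_t$ is integrable, the series above converges, and $\mathcal V^*$ is finite;*

*(b) as $t\to\infty$,*

$$\delta^t\,\mathbb E^\chi[\mathcal V^*(\mathcal S_t)]\to0.\tag{1}$$

Throughout, the expectation of a discounted sum is computed period by period, as in the definition of $\mathcal V^\chi$.

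**Remark.** FP require discounted continuation payoffs to vanish in the limit for all states and policies, so that the Bellman equation identifies the value. Assumption 1 is the precise form I give to that requirement. Part (a) makes the problem well posed. Part (b) follows when FP's limit is uniform over period-$t$ states and policies. If their limit is instead read one policy at a time, the theorem can fail (Section 4). Proposition 1 determines exactly when it holds under (a) alone.

## 3 Optimal policy and key implications

### 3.1 Optimal policy

A *plan* on a menu $S$ is a pair $(\pi,\tau)$, where $\tau\in\{0,1,\dots,\infty\}$ is a stopping time. In each period $t<\tau$, the rule $\pi$ uses an option from the current menu $S_t$. Here $S_0=S$, and each option used is replaced by its successors. A plan, followed by the outside option forever, is a policy from any state that contains $S$. Its expected discounted payoff is therefore well defined.

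The *index* of an option $x$ is

$$\mathcal I(x)=\sup_{\pi,\ \tau\ge1}\ \frac{\mathbb E^\pi\big[\sum_{t<\tau}\delta^tU_t\big]}{\mathbb E^\pi\big[\sum_{t<\tau}\delta^t\big]},\tag{2}$$

where the supremum is over plans on the menu consisting of $x$ alone. For an alternative, $\pi$ has nothing to choose, and (2) is the Gittins index $\mathcal I^P$. For search, (2) is FP's index $\mathcal I^S$. The outside option has index zero.

**Definition 1 (Index policy).** *The index policy $\chi^*$ always uses an available option with the largest index.*

FP resolve ties in favor of search. Any measurable tie-breaking rule is allowed here. Let $\kappa(v)$ be the first period in which, under $\chi^*$, no available option has an index above $v$. Set $\kappa(v)=\infty$ if there is no such period, and $\delta^\infty=0$.

**Theorem 1 (Fershtman and Pavan).** *Under Assumption 1, the following hold.*

1. *The policy $\chi^*$ is optimal from every state.*

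2. *Fix a search state $\omega^S$. Search once, and then apply $\chi^*$ to search and the alternatives found from period $0$ on. Let $\tau^*$ be the first period $t\ge1$ in which none of these options has an index above $\mathcal I^S(\omega^S)$. Then*

$$\mathcal I^S(\omega^S)=\frac{\mathbb E^{\chi^*}\big[\sum_{t<\tau^*}\delta^tU_t\mid\omega^S\big]}{\mathbb E^{\chi^*}\big[\sum_{t<\tau^*}\delta^t\mid\omega^S\big]}.\tag{3}$$

3. *The per-period payoff of $\chi^*$ from $\mathcal S_0$ is*

$$\int_0^\infty\Big(1-\mathbb E^{\chi^*}\big[\delta^{\kappa(v)}\mid\mathcal S_0\big]\Big)\,dv.\tag{4}$$

The proof also shows that the indexes are finite and measurable, so that $\chi^*$ is well defined. In any state in which $\chi^*$ searches, the older alternatives have indexes at most $\mathcal I^S(\omega^S)$. Until $\tau^*$, the process in Part (2) is therefore the one that $\chi^*$ generates in the full problem.

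Formula (4) suggests the proof. Think of $g_x(v)$ as the expected discount factor at the time when $x$ and all its descendants have been worked down to indexes of at most $v$. These times add across options, so the factors multiply. If $x$ is not worth using at a charge of $v$ per period, its factor is $1$. Otherwise it is $\delta$ times the expected product of its successors' factors. Whether $x$ is worth using can in turn be decided by valuing its successors with an integral like (4). The Appendix takes this self-referential description as the definition of $g$ and derives the interpretation afterward.

### 3.2 Implications for the transversality condition

The proof uses (1) only to dispose of one remainder term. Keeping that term gives exact conditions for the theorem.

**Proposition 1 (Role of transversality).** *Suppose only that Assumption 1(a) holds.*

1. *The value $\mathcal V^*$ is measurable, and $\mathcal V^*(\mathcal S_0)$ equals (4).*

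2. *The policy $\chi^*$ attains this value from $\mathcal S_0$ if and only if (1) holds for $\chi^*$ from $\mathcal S_0$.*

3. *Equation (3) holds if and only if $\delta^t\,\mathbb E^{\chi^*}[\mathcal V^*(\mathcal S_t)\mathbf 1_{\{t<\tau^*\}}\mid\omega^S]\to0$. Here $\mathcal S_t$ is the menu of the process in (3), together with the outside option.*

Thus, however FP's limit condition is read, the argument covers every problem satisfying (a) in which their conclusions are true.

## 4 Discussion

**Comparison with earlier proofs.** FP begin with a maximizer of (2) and argue that it is an index rule. They then cut the path of $\chi^*$ at the successive lows of the largest index to obtain (4). Finally, they verify the Bellman equation by adding an auxiliary arm, differentiating in its payoff, and integrating by parts. The proofs of Whittle and of Keller and Oldale likewise work with retirement values and their derivatives. Here the slopes are constructed directly. Nothing is differentiated, and no maximizer has to be shown to exist in advance.

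The best-known short proofs are those of Weber (1992) and Tsitsiklis (1994). Weber's rests on the fact that an arm breaks even if it is charged its index and played until its index falls below that charge. For an ordinary arm, this is a fact about optimal stopping. For search, it is essentially Part (2), which is itself an index theorem. It must be established in addition to the comparison of prevailing charges across policies. Zhang (2026) carries out a proof in Weber's style on trees of finite depth, starting from the leaves. Here there need be no leaves, and the break-even property and the comparison are both cases of Lemma 3.

Tsitsiklis removes a state with the largest reward rate and inducts on the number of states. In FP's model states are histories, so there are infinitely many, and none need have the largest reward rate. That route would need an approximation argument, as well as derivations of (3) and (4).

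**Vanishing tails are not enough.** Condition (1) cannot be replaced by the requirement that each policy's discounted payoffs have a vanishing tail.

**Example.** The CS initially holds only the outside option, and search is free. The $m$-th search, $m\ge1$, finds one alternative. It pays a prize of $\delta^{-m}m/(m+1)$ when first explored and zero afterward.

Number the prizes that the DM collects by $j=0,1,\dots$. If prize $j$ comes from search $m$, it is collected no earlier than period $m+j$, so its discounted value is less than $\delta^j$. Every policy therefore has an absolutely convergent payoff series and a per-period payoff strictly below $1$. The same count verifies Assumption 1(a) from any other state.

Now let the DM search $M$ times and then alternate between collecting the newest prize and searching. Prize $j$ comes from search $M+j$ and is collected in period $M+2j$. Her per-period payoff is at least $M/(M+1)$. Hence $\mathcal V^*=1$, and no policy is optimal.

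## 5 Conclusions

Under Assumption 1, the three parts of FP's theorem follow from one monotone recursion and one elementary inequality. The argument treats search exactly like any other option, because it never matters whether an option has one successor or several.

## References

Bertsimas, D. and J. Niño-Mora (1996). "Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems," *Mathematics of Operations Research*, 21(2), 257–306.

Bowers, R. and B. Waggoner (2024). "Matching with nested and bundled Pandora boxes." Preprint.

Choo, D., Y. Pan, T. Wang, M. Tambe, A. van Heerden and C. Johnson (2025). "Adaptive frontier exploration on graphs with applications to network-based disease testing," arXiv:2505.21671.

Fershtman, D. and A. Pavan (2025). "Searching for 'arms': Experimentation with endogenous consideration sets." Working paper, July.

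Gittins, J. and D. Jones (1974). "A dynamic allocation index for the sequential design of experiments," in J. Gani (ed.), *Progress in Statistics*, 241–266. Amsterdam: North-Holland.

Keller, G. and A. Oldale (2003). "Branching bandits: A sequential search process with correlated pay-offs," *Journal of Economic Theory*, 113(2), 302–315.

Kleinberg, R., B. Waggoner and E. G. Weyl (2016). "Descending price optimally coordinates search," *Proceedings of the 2016 ACM Conference on Economics and Computation*.

Tsitsiklis, J. N. (1994). "A short proof of the Gittins index theorem," *Annals of Applied Probability*, 4(1), 194–199.

Varaiya, P., J. Walrand and C. Buyukkoc (1985). "Extensions of the multiarmed bandit problem: The discounted case," *IEEE Transactions on Automatic Control*, 30(5), 426–439.

Vu, L., J. B. Choi, B. Ravindran and Z. Fu (2026). "The staged Pandora's box," arXiv:2611.02722.

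Weber, R. (1992). "On the Gittins index for multiarmed bandits," *Annals of Applied Probability*, 2(4), 1024–1033.

Weiss, G. (1988). "Branching bandit processes," *Probability in the Engineering and Informational Sciences*, 2(3), 269–278.

Whittle, P. (1980). "Multi-armed bandits and the Gittins index," *Journal of the Royal Statistical Society, Series B*, 42(2), 143–149.

Whittle, P. (1981). "Arm-acquiring bandits," *Annals of Probability*, 9(2), 284–292.

Zhang, Y. (2026). "Nested search," arXiv:2602.03720.

## A Proofs

**Proof of Theorem 1.** Steps 1–3 lead to Lemma 3, from which Parts (2), (3) and (1) follow. I assume at first that $r\le k$ for some constant $k$. Step 4 removes this bound.

**Step 1: the recursion.** Let $g:\Omega\times\mathbb R\to[0,1]$ be measurable, and write its values as $g_x(v)$. For menus $S$ and options $x$, define

$$
\begin{aligned}
g_S(v)&=\prod_{x\in S}g_x(v), &\qquad W_S(v)&=\int_v^\infty\big(1-g_S(w)\big)\,dw,\\
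h_x(v)&=\delta\,\mathbb E_x[g_N(v)], &\qquad A_x(v)&=(1-\delta)\big(r(x)-v\big)+\delta\,\mathbb E_x[W_N(v)].
\end{aligned}\tag{5}
$$

An empty product is $1$, and $W$ and $A$ may for now equal $+\infty$. Tonelli's theorem gives the measurability of these functions and justifies each exchange of $\mathbb E_x$ with an integral below. Consider the equation

$$g_x(v)=\begin{cases}h_x(v)&\text{if }A_x(v)>0,\\ 1&\text{otherwise.}\end{cases}\tag{6}$$

**Lemma 1.** *If $r\le k$, then (6) has a solution with $W_S(v)\le(k-v)^+$ for all $S$ and $v$.*

**Proof of Lemma 1.** Denote the right side of (6) by $\Phi_rg$. It has two properties.

(i) Lowering $g$ or raising $r$ weakly lowers $h$ and weakly raises $A$. Since $h\le1$, it weakly lowers $\Phi_rg$.

(ii) If $g^n\downarrow g$ and $r^n\uparrow r$ pointwise, then $\Phi_{r^n}g^n\to\Phi_rg$. Indeed, $h^n\downarrow h$ and $A^n\uparrow A$ by monotone convergence, so $A_x(v)>0$ exactly when $A^n_x(v)>0$ for all large $n$.

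Put $g^0=1$ and $g^{n+1}=\Phi_rg^n$. The sequence decreases by (i), and its limit solves (6) by (ii). If $g^n=1$ on $\Omega\times[k,\infty)$, then $A^n\le0$ there, so $g^{n+1}=1$ there as well. The limit thus equals $1$ for $v\ge k$, which gives the bound. □

Fix this solution. Then $A_x$ is finite, and (5) gives

$$A_x(v)-A_x(v')=\int_v^{v'}\big(1-h_x(w)\big)\,dw\qquad(v<v').$$

Since $0\le h_x\le\delta$, the function $A_x$ is continuous and falls at a rate of at least $1-\delta$. It therefore has a unique zero, $\lambda(x)$. The function $\lambda$ is measurable, because $\lambda(x)>v$ is equivalent to $A_x(v)>0$. Equation (6), together with the last display at $v'=\lambda(x)$, gives

$$g_x(v)=\begin{cases}h_x(v)&\text{if }v<\lambda(x),\\ 1&\text{if }v\ge\lambda(x),\end{cases}\qquad\qquad W_x(v)=\max\{A_x(v),0\}.\tag{7}$$

**Step 2: one period.**

**Lemma 2.** *For every menu $R+x$ and every $v$,*

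$$W_{R+x}(v)\ \ge\ (1-\delta)\big(r(x)-v\big)+\delta\,\mathbb E_x[W_{R+N}(v)].\tag{8}$$

*Equality holds if $\lambda(x)\ge v$ and $\lambda(x)\ge\lambda(y)$ for all $y\in R$.*

**Proof of Lemma 2.** Apply $1-ab=(1-a)+a(1-b)$ with $b=g_R$, taking $a=g_x$ on the left of (8) and $a=g_N$ on the right. By (5) and (7),

$$
\begin{aligned}
\text{left side}&=\max\{A_x(v),0\}+\int_v^\infty g_x(w)\big(1-g_R(w)\big)\,dw,\\
\text{right side}&=A_x(v)+\int_v^\infty h_x(w)\big(1-g_R(w)\big)\,dw.
\end{aligned}
$$

The inequality follows from $g_x\ge h_x$. Under the conditions for equality, $A_x(v)\ge0$, so the first terms agree. The integrands also agree, because $g_x=h_x$ below $\lambda(x)$ and $g_R=1$ from $\lambda(x)$ on. □

**Step 3: all periods.** Define the *gain* of a plan at charge $v$ as

$$(1-\delta)\,\mathbb E^\pi\Big[\sum_{t<\tau}\delta^t(U_t-v)\Big].$$

Call a plan *$v$-greedy* if it satisfies two conditions:

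- each option it uses maximizes $\lambda$ on the current menu and has $\lambda\ge v$;
- it stops only when every option on the menu has $\lambda\le v$.

**Lemma 3.** *At charge $v$, every plan on $S$ gains at most $W_S(v)$, and every $v$-greedy plan gains exactly $W_S(v)$.*

**Proof of Lemma 3.** Apply (8), conditionally on the history, in each period before $\tau$, and use $W_{S_\tau}(v)\ge0$ when the plan stops. Induction on $n$ gives

$$W_S(v)\ \ge\ (1-\delta)\,\mathbb E^\pi\Big[\sum_{t<\tau\wedge n}\delta^t(U_t-v)\Big]+\delta^n\,\mathbb E^\pi\big[W_{S_n}(v)\mathbf 1_{\{n<\tau\}}\big].\tag{9}$$

For a $v$-greedy plan, each use of (8) is an equality, and $W_{S_\tau}(v)=0$ upon stopping by (7). So (9) is an equality for such a plan. The last term of (9) lies between $0$ and $\delta^n(k-v)^+$. Let $n\to\infty$. □

**Part (2).** Take the menu consisting of any one option $x$, and set $v=\lambda(x)$, so that $W_x(v)=0$. By Lemma 3, no plan has a positive gain. Every ratio in (2) is therefore at most $\lambda(x)$.

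Consider the plan that uses $x$ and then keeps using an option with the largest $\lambda$ until none has $\lambda>v$. It is $v$-greedy, so its gain is zero and its ratio equals $\lambda(x)$. Hence

$$\mathcal I(x)=\lambda(x)\qquad\text{for every }x\in\Omega.$$

For $x=\omega^S$, the plan just described is therefore $(\chi^*,\tau^*)$, and (3) follows.

**Part (3).** The outside option is always available and has index zero. Thus $\chi^*$, with $\tau=\infty$, is a $0$-greedy plan on $\mathcal S_0$. By Lemma 3, its payoff is $W_{\mathcal S_0}(0)$.

Fix $v\ge0$. Before $\kappa(v)$, the policy uses an option $x$ with $\lambda(x)>v$. Writing the state as $R+x$, (7) gives $g_{R+x}(v)=\delta\,\mathbb E_x[g_{R+N}(v)]$. Iterating,

$$g_{\mathcal S_0}(v)=\mathbb E^{\chi^*}\Big[\delta^{\kappa(v)\wedge n}\,g_{\mathcal S_{\kappa(v)\wedge n}}(v)\Big].$$

When $\kappa(v)$ is finite, $g_{\mathcal S_{\kappa(v)}}(v)=1$ by (7). Bounded convergence gives $g_{\mathcal S_0}(v)=\mathbb E^{\chi^*}[\delta^{\kappa(v)}]$, so $W_{\mathcal S_0}(0)$ equals (4).

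**Part (1).** Any policy is a plan on $\mathcal S_0$ with $\tau=\infty$, and its payoff is its gain at charge zero. By Lemma 3 this is at most $W_{\mathcal S_0}(0)$, which is the payoff of $\chi^*$.

**Step 4: unbounded payoffs.** The bound $r\le k$ served only to make $W$ and $A$ finite and to make the last term of (9) vanish. It suffices to find a solution of (6) with these properties under Assumption 1.

For $k=1,2,\dots$, let $g^{(k)}$ be the solution constructed in Lemma 1 when each option $x$ pays $\min\{r(x),k\}$. By (i), applied to each iterate, $g^{(k)}$ decreases in $k$. By (ii), its limit $g$ solves (6) for $r$. Also $W^{(k)}\uparrow W$.

Let $\overline W_S(v)$ be the supremum of the true gains of plans on $S$ at charge $v$. Apply the equality in (9) to a $v$-greedy plan of the problem capped at $k$. Stopping that plan at $\tau\wedge n$ gives a plan whose true gain is at least its capped gain. Therefore

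$$W^{(k)}_S(v)\le\overline W_S(v)+\delta^n(k-v)^+.$$

Let $n\to\infty$ and then $k\to\infty$. For any state $\mathcal S$ containing $S$, this gives

$$W_S(v)\ \le\ \overline W_S(v)\ \le\ \mathcal V^*(\mathcal S)+|v|.\tag{10}$$

The second inequality holds because a plan followed by the outside option is a policy, and the charges change its payoff by at most $|v|$.

By (10), $W$ is finite. If $A_x$ were infinite at one $v$, it would be infinite at every $v$, since $W_N(v)\le W_N(v')+|v-v'|$. Then (6) would give $g_x\le\delta$ everywhere, and $W_x$ would be infinite. So $A$ is finite too.

Finally, let $\chi$ be the policy that runs a given plan and then takes the outside option. By (10) and $\mathcal V^*\ge0$, the last term of (9) is at most $\delta^n\big(\mathbb E^\chi[\mathcal V^*(\mathcal S_n)]+|v|\big)$. This tends to zero by (1). ■

**Proof of Proposition 1.** Only the last paragraph of Step 4 uses Assumption 1(b), so (7)–(10) hold under (a). Dropping the last term of (9) gives $\overline W\le W$, and hence $W=\overline W$ by (10). In particular, $\mathcal V^*(\mathcal S)=W_{\mathcal S}(0)$, which is measurable. Moreover,

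$$\mathcal I(x)>v\iff\overline W_x(v)>0\iff\lambda(x)>v,$$

so $\mathcal I=\lambda$. The computation of $g_{\mathcal S_0}$ in the proof of Part (3) now applies unchanged and gives the first claim.

The policy $\chi^*$ is $0$-greedy, and the plan in (3) is $v$-greedy for $v=\mathcal I^S(\omega^S)$. By the equality in (9), each attains its bound $W$ exactly when the last term of (9) tends to zero. For $\chi^*$, that term is $\delta^n\,\mathbb E^{\chi^*}[\mathcal V^*(\mathcal S_n)]$, which gives the second claim.

For the other plan, attaining the bound is equivalent to (3). The outside option has $g=1$ on $[0,\infty)$, so $W_{S_n}(0)=\mathcal V^*(\mathcal S_n)$. Since $W_{S_n}(v)$ differs from this by at most $|v|$, the third claim follows. ■
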